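# A Short Convergence Proof for the Trust-Region Funnel Algorithm in Grey-Box Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grey-box optimisation couples algebraic (glass-box) equations with black-box functions whose derivatives are unavailable. For such problems, Hameed, Chen, del Rio Chanona, Biegler and Short proposed a trust-region (TR) funnel algorithm. Their main theorem, reached through twelve lemmas, states that unless restoration fails, some subsequence of the iterates converges to a Karush–Kuhn–Tucker (KKT) point. We prove it with the standard feasibility argument and two short lemmas, quoting only Farkas' lemma. The central observation is that, away from criticality, compatibility of the subproblem passes from each late iteration to the next. The funnel then stops contracting, the TR radius stays bounded away from zero, and the objective decreases without bound. We make explicit a condition on restoration that the original analysis uses implicitly, and show by example that the statement is false without it. The proof also covers a version without stopping tolerances, and gives finite termination when the tolerances are positive.

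**Keywords:** grey-box optimisation; funnel method; trust region; feasibility restoration; global convergence

## 1. Introduction

Process models often contain a few units that can only be evaluated by an external simulation. TR methods replace these units by local reduced models (RMs) and keep the remaining equations exact. Since the RMs are inexact, the iterates are generally infeasible, and a rule is needed to weigh infeasibility against the objective.

The TR filter method of Eason and Biegler [2][3] uses a list of objective–infeasibility pairs for this purpose. Its theory descends from the filter method of Fletcher, Gould, Leyffer, Toint and Wächter [4] for sequential quadratic programming (SQP). That analysis gives separate stationarity arguments according to whether the filter is updated finitely or infinitely often.

Funnel methods [7] replace the list by a single non-increasing bound on infeasibility. Kiessling, Leyffer and Vanaret [8] proved global convergence of a funnel SQP method with restoration, building on the filter analysis in [5]. Their method uses exact derivatives and quadratic subproblems, so their theorem does not cover RMs.

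Hameed et al. [1] brought the funnel to grey-box optimisation. Theirs is the only analysis of the resulting algorithm that we know. It keeps the case distinction of [4], imports two lemmas from that paper, and uses stability theorems of parametric programming to pass to the limit.

In this work, one induction replaces the case distinction, and an orthogonal projection replaces the stability theory. Most of the individual estimates have predecessors. The feasibility argument is that of [8, Theorem 1], extended to rejected steps. The comparison of the powers $\Delta$, $\Delta^{1+\mu}$ and $\Delta^2$ of the radius comes from [4] and appears in [1, Lemmas 4–8]. Bounding the radius below by the square root of the permitted infeasibility is familiar from [5][6]. Our contribution is to combine these into a single implication, valid for radii of any size, which makes the rest of the machinery unnecessary.

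Section 2 states the algorithm. Section 3 explains the result and its relation to [1], with the complete proof in Appendix A. Section 4 gives two examples that delimit the theorem, and Section 5 concludes.

## 2. Trust-Region Funnel Framework

Let $x=(w,y,z)$ and let $t$ be the black-box map. The problem is

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le 0,\quad y=t(w). \tag{1}$$

Subscript $k$ denotes the iteration, and norms are Euclidean unless stated otherwise. All iterates satisfy $h(x_k)=0$ and $g(x_k)\le0$. Infeasibility is measured by $\theta(x)=\|y-t(w)\|$, which at trial points is the RM error used in [1]. We write $\theta_k=\theta(x_k)$.

Iteration $k$ has a TR radius $\Delta_k$ and an RM $r_k$, built with a sampling radius $0<\sigma_k\le\Delta_k$. The RM is *$\kappa$-fully linear* if

$$\|\nabla r_k(w)-\nabla t(w)\|\le\kappa_g\sigma_k,\qquad \|r_k(w)-t(w)\|\le\kappa_h\sigma_k^2\qquad\text{for }\|w-w_k\|\le\Delta_k. \tag{2}$$

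The parameters below satisfy $\gamma_c,\mu,\kappa_\Delta,\kappa_f,\tau,\delta,\eta\in(0,1)$, $\gamma_e,\kappa_\phi>1$, $\kappa_\mu,\xi,\phi_{\min}>0$ and $\gamma_s>1/(1+\mu)$.

### 2.1 Criticality Check

Let $J_k$ be the Jacobian of $(h(x),\,y-r_k(w))$ at $x_k$. For a fixed norm $\|\cdot\|_\circ$, such as $\ell_1$ or $\ell_\infty$, the criticality measure is

$$\chi_k=\max\left\{-\nabla f(x_k)^Tv:\ J_kv=0,\ \ g(x_k)+\nabla g(x_k)^Tv\le0,\ \ \|v\|_\circ\le1\right\}\ge0. \tag{3}$$

When $\chi_k<\xi\sigma_k$, the algorithm of [1] resets the sampling radius to

$$\max\{\chi_k/\xi,\ \Delta_{\min}\}. \tag{4}$$

For the asymptotic analysis, the following property is assumed in [1, Section 3] and used along a subsequence in the proof of [1, Theorem 2]. We allow any sampling rule that has it.

**C1** (Sampling). If $\chi_k\to0$ along a subsequence, then $\sigma_k\to0$ along that subsequence.

### 2.2 Compatibility Check

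The residual $\|y-r_k(w)\|$ is minimised subject to $h(x)=0$, $g(x)\le0$ and

$$\|x-x_k\|\le\hat\Delta_k:=\kappa_\Delta\min\{\Delta_k,\ \kappa_\mu\Delta_k^{1+\mu}\}. \tag{5}$$

Write the computed point as $x_k+d_k$. Iteration $k$ is *compatible* if its residual is at most a tolerance $\epsilon_{comp}\ge0$.

### 2.3 Trust-Region Subproblem

At a compatible iteration, a solver started at $x_k+d_k$ returns a feasible point $x_k+s_k$ of

$$\min_x f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad y=r_k(w),\quad\|x-x_k\|\le\Delta_k. \tag{6}$$

### 2.4 Funnel Mechanism and Trust-Region Update

The initial funnel width is $\phi_0=\max\{\phi_{\min},\kappa_\phi\theta_0\}$. The funnel, switching and Armijo conditions are, respectively,

$$\theta(x_k+s_k)\le\phi_k, \tag{7}$$

$$f(x_k)-f(x_k+s_k)\ge\delta\theta_k^{\gamma_s}, \tag{8}$$

$$f(x_k)-f(x_k+s_k)\ge\omega(\Delta_k), \tag{9}$$

where $\omega\ge0$ is specified in Section 2.6. There are three outcomes.

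- **$f$-type step.** If (7), (8) and (9) hold, set $x_{k+1}=x_k+s_k$, $\phi_{k+1}=\phi_k$ and $\Delta_{k+1}=\max\{\gamma_e\|s_k\|,\Delta_k\}$.
- **$\theta$-type step.** If (8) fails and $\theta(x_k+s_k)\le\tau\phi_k$, set $x_{k+1}=x_k+s_k$ and *contract* the funnel:
$$\phi_{k+1}=(1-\kappa_f)\theta_{k+1}+\kappa_f\phi_k. \tag{10}$$
The radius is updated by a ratio test [1, (18)–(19)], which plays no part in the proof.
- **Rejected step.** Otherwise, set $x_{k+1}=x_k$, $\phi_{k+1}=\phi_k$ and $\Delta_{k+1}=\gamma_c\|s_k\|$.

### 2.5 Restoration Phase

An incompatible iteration calls a restoration routine, and we count the whole call as one iteration. A successful call returns a point, radii and an RM such that iteration $k+1$ is compatible and $\theta_{k+1}\le\phi_k$. The funnel is left unchanged or, if $\theta_{k+1}\le\tau\phi_k$, may be contracted by (10). An unsuccessful call ends the run. We use the following condition, which is discussed in Section 3.

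**C2** (Restoration). Restoration is called only finitely often at any one funnel width.

### 2.6 Algorithm

For $k=0,1,2,\dots$:

1. Build $r_k$ and compute $\chi_k$.
2. Stop if either of the following tests holds:
$$\theta_k\le\epsilon_\theta,\qquad\chi_k\le\epsilon_\chi,\qquad\sigma_k\le\epsilon_\Delta; \tag{11}$$
$$k\ge1,\qquad\max\{\theta_{k-1},\theta_k\}\le\epsilon_\theta,\qquad\max\{\Delta_{k-1},\Delta_k\}\le\Delta_{\min}. \tag{12}$$
3. Update the sampling radius for subsequent RMs, and check compatibility.
4. If the iteration is compatible, solve (6) and apply Section 2.4. Otherwise, call restoration.

We treat two versions together.

- **Version I** is the algorithm of [1], with $\omega(\Delta)=\eta\Delta$ and $\epsilon_\theta,\Delta_{\min}>0$.
- **Version II** may omit both stopping tests, and has $\omega(\Delta)/\Delta\to0$ as $\Delta\to0$. Examples are $\omega(\Delta)=\eta\Delta^2$ and $\omega=0$.

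## 3. Global Convergence

Theorem 2 in Appendix A shows that, if the algorithm does not terminate finitely, then either restoration fails or a subsequence of the iterates converges to a KKT point of (1). For Version I this is [1, Theorem 2], with the full parameter ranges. Our assumptions AS1–AS6 are implied by those with the same labels in [1]. As in that paper, restoration is a subroutine that either succeeds or reports failure. The description in [1] of failure as occurring at a stationary point is a specification of that subroutine, which neither proof analyses.

Condition C2 is not in the list of assumptions in [1], but the analysis there relies on it. The proof of [1, Theorem 1] treats every change of iterate as an $f$-type or a $\theta$-type step. If restoration counts as a $\theta$-type step, as it explicitly does in [8, Algorithm 2], then each call contracts the funnel and C2 holds. C2 also holds, with no contraction, if the computational budget in [1, Theorem 2] is a total over all restoration calls. If instead the budget is renewed at each call and restoration leaves the funnel unchanged, the statement is false (Section 4.1). Some such condition is therefore needed in any proof.

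The idea of the proof is as follows. The funnel gives $\theta_k\to0$. Suppose that $\chi_k$ stays away from zero. Then every late compatible iteration satisfies the switching condition, so it is $f$-type or rejected. Both outcomes give

$$\Delta_{k+1}\ge c\sqrt{\theta_{k+1}}$$

for a constant $c>0$, and this makes the next iteration compatible too. By induction, restoration and $\theta$-type steps cease. With the funnel width fixed, the radius is bounded below and $f(x_k)\to-\infty$, which is impossible.

## 4. Analytical Results

The two examples below show why the theorem takes this form. Neither is used in its proof. Both take the $\ell_\infty$ norm in (3).

### 4.1 Cycling Without Condition C2

Consider

$$\min\ w_2\quad\text{s.t.}\quad y=0,\quad -1\le w_1\le1,\quad y=t(w):=\tfrac38w_1^2-w_2,$$

where the subscripts on $w$ denote components. We use first-order Taylor RMs, so the model constraint is the tangent to the parabola $w_2=\frac38w_1^2$ at the current abscissa. Take

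$$\Delta_0=5,\quad\sigma_0=1,\quad\kappa_\Delta=\tfrac19,\quad\kappa_\mu=\gamma_e=\kappa_\phi=\phi_{\min}=2,\quad\delta=\xi=\tfrac14,\quad\eta=\tfrac1{20},$$

with all tolerances at most $1/10$. Then $\phi_0=2$ and $\hat\Delta_0=5/9$. Restoration follows [1, Section 2.5]: it moves to the solution of the compatibility problem and applies the ratio test, here with lower threshold $1/2$. It leaves the funnel and the sampling radius unchanged.

In the $w$-plane, let $P^\pm=(\pm\frac23,-\frac29)$ and $Q^\pm=(\pm1,-\frac23)$. Then $\theta(P^\pm)=\frac7{18}$ and $\theta(Q^\pm)=\frac{25}{24}$. Start at $P^+$.

- At $P^+$, the tangent is $w_2=\frac12w_1-\frac16$. The step $d=(0,\frac7{18})$ reaches it, so the iteration is compatible. The solution of (6) is $Q^-$, at distance less than $2$. The objective falls by $\frac49>\frac14$, so (7)–(9) hold. The step is $f$-type and the radius remains $5$.
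- At $Q^-$, the tangent is $w_2=-\frac34w_1-\frac38$. Its distance from $Q^-$ is $\frac56>\frac59$ and the least residual is $\frac{25}{72}$, so restoration is called. Its step is $\frac59(\frac35,\frac45)$, which leads to $P^-$. Infeasibility falls by $\frac{47}{72}$, more than half its value, so the ratio test keeps the radius at $5$. By symmetry $P^-$ is compatible, and the call succeeds.

The iterates therefore cycle through $P^+,Q^-,P^-,Q^+$ and no stopping test is met. We have $\chi=\frac12$ at $P^\pm$ and $\chi=\frac34$ at $Q^\pm$, so $\sigma_k=1$ throughout and C1 holds trivially. The gradient conditions in AS4 hold at all four points. The other assumptions hold with $\kappa_g=4$, $\kappa_h=10$, $\kappa_{tmd}=\kappa_{usc}=1$, $\beta_k=2$ and $\delta_d=\frac12$. Every restoration call succeeds, yet no limit point is feasible.

### 4.2 Stalling Under the Linear Armijo Condition

Test (12) cannot simply be deleted from Version I. Minimise $\lambda w$ subject to $-2\le w\le2$ and $y=t(w):=0$, where $0<\lambda<\eta$. Start at the origin with $\Delta_0=1$, and use exact RMs. Each trial step lowers $f$ by $\lambda\Delta_k<\eta\Delta_k$, so it satisfies (8), violates (9) and is rejected. The iterates remain at the origin, which is not a KKT point. This is why Version II requires $\omega(\Delta)=o(\Delta)$.

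## 5. Conclusions and Recommendations

Global convergence of the TR funnel algorithm follows from the persistence of compatibility away from criticality. No separate stationarity arguments are needed for finitely and infinitely many funnel updates.

The analysis suggests two changes to implementations. A successful restoration should reach $\theta\le\tau\phi_k$ and contract the funnel, as in [8], so that C2 holds automatically. The Armijo threshold should vanish faster than the radius, since the threshold $\eta\Delta_k$ can trigger the slow-progress stop (12) at a non-stationary point however small the tolerances are.

## Appendix A: Global Convergence of the Trust-Region Funnel Algorithm

### Definitions

Let $x^*$ be feasible for (1). Let $J$ be the Jacobian of $(h(x),\,y-t(w))$ at $x^*$, and let $\mathcal A=\{j:g_j(x^*)=0\}$.

**Definition 1** (Constraint Qualification). *The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at $x^*$ if $J$ has full row rank and some $\bar u$ satisfies $J\bar u=0$ and $\nabla g_j(x^*)^T\bar u<0$ for all $j\in\mathcal A$.*

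**Definition 2** (KKT Point). *The point $x^*$ is a KKT point if $\nabla f(x^*)+J^T\lambda+\sum_{j\in\mathcal A}\pi_j\nabla g_j(x^*)=0$ for some $\lambda$ and some $\pi\ge0$.*

By Farkas' lemma [9, Chapter 12], $x^*$ fails to be a KKT point exactly when some $u$ satisfies

$$Ju=0,\qquad\nabla g_j(x^*)^Tu\le0\ \ (j\in\mathcal A),\qquad\nabla f(x^*)^Tu<0. \tag{A1}$$

### Assumptions

**AS1** (Smoothness). The functions $f,h,g$ and $y-t(w)$ are continuously differentiable on an open set containing a compact set $X$.

**AS2** (Bounded Iterates). Every $x_k$ lies in $X$.

**AS3** (Reduced Model Accuracy). Property (2) holds with $\kappa_g,\kappa_h>0$ independent of $k$.

**AS4** (Constraint Qualification). MFCQ holds at every feasible limit point of $\{x_k\}$.

**AS5** (Fraction of Cauchy Decrease). There are $\kappa_{tmd}>0$ and $1<\beta_k\le\bar\beta$ such that every compatible iteration satisfies

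$$f(x_k+d_k)-f(x_k+s_k)\ge\kappa_{tmd}\,\chi_k\min\{\chi_k/\beta_k,\ \Delta_k\}.$$

**AS6** (Regularity). There are $\delta_d,\kappa_{usc}>0$ such that, whenever $\theta_k\le\delta_d$:

- (i) if $\kappa_{usc}\theta_k\le\hat\Delta_k$, then iteration $k$ is compatible;
- (ii) if iteration $k$ is compatible, then $x_k+d_k$ satisfies $y=r_k(w)$ and $\|d_k\|\le\kappa_{usc}\theta_k$.

In [1], AS6 supplies such a $d_k$ whenever $\theta_k\le\delta_d$, which implies (i) and (ii).

We record two immediate consequences. First, by AS3 and $\sigma_k\le\Delta_k$,

$$\theta(x)\le\kappa_h\Delta_k^2\quad\text{whenever } y=r_k(w)\text{ and }\|x-x_k\|\le\Delta_k. \tag{A2}$$

Second, by AS1, there are $\bar\Delta\in(0,1]$ and $L>0$ such that $f$ and $\theta$ are $L$-Lipschitz on every closed ball of radius $\bar\Delta$ centred in $X$. We put $D_k=\min\{\Delta_k,\bar\Delta\}$. Below, "late" means "for all sufficiently large $k$", and constants do not depend on $k$.

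### Convergence to Feasibility

**Theorem 1.** *In an infinite run satisfying AS1–AS3 and C2, we have $\theta_k\le\phi_k\le\phi_0$ and $\phi_k>0$ for all $k$, and $\theta_k\to0$.*

**Proof.** The inequalities follow by induction, since $\theta_{k+1}\le\phi_k$ and (10) is a strict convex combination of $\theta_{k+1}$ and $\phi_k$.

Each contraction multiplies the width by at most $\kappa_f+(1-\kappa_f)\tau<1$. If there are infinitely many contractions, then $\theta_k\le\phi_k\to0$. Otherwise, by C2, every late iteration is $f$-type or rejected.

If infinitely many of these are $f$-type, then (8) and the boundedness of $f$ on $X$ give $\theta_k\to0$ along them. A late rejected iteration has the same $\theta_k$ as the next $f$-type iteration, so the whole sequence tends to zero.

If all late iterations are rejected, then $x_k$ is eventually a fixed point $\bar x$ and $\Delta_k\to0$. By (A2), $\theta(\bar x)=\lim\theta(\bar x+s_k)=0$. ∎

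### Global Convergence to Stationary Points

Both lemmas concern an infinite run of Version I or II satisfying AS1–AS3, AS5, AS6 and C2. Such a run has infinitely many compatible iterations, because one follows every restoration call.

**Lemma 1.** (Descent away from criticality) *Suppose that $\chi_k\ge\epsilon>0$ at all late compatible iterations. Then there are $a>0$ and $b\in(0,1]$ such that every late compatible iteration satisfies the switching condition (8) and*

$$f(x_k)-f(x_k+s_k)\ge aD_k,\qquad\|s_k\|\ge bD_k. \tag{A3}$$

**Proof.** Let $k$ be late and compatible. By Theorem 1 and AS6(ii), the point $x_k+d_k$ satisfies $y=r_k(w)$, and $\|d_k\|\le\kappa_{usc}\theta_k\le\bar\Delta$. By (A2) and (5),

$$\theta_k\le\theta(x_k+d_k)+L\|d_k\|\le\kappa_h\Delta_k^2+L\kappa_\Delta\kappa_\mu\Delta_k^{1+\mu}.$$

Using this when $\Delta_k\le\bar\Delta$, and $\theta_k\le\phi_0$ otherwise, we obtain a constant $K$ with $\theta_k^{1/(1+\mu)}\le KD_k$. Since $\theta_k\to0$ and both $1$ and $\gamma_s$ exceed $1/(1+\mu)$, it follows that

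$$\theta_k=o(D_k),\qquad\theta_k^{\gamma_s}=o(D_k) \tag{A4}$$

along the compatible iterations.

Put $a=\frac12\kappa_{tmd}\,\epsilon\min\{\epsilon/\bar\beta,1\}$. As $D_k\le\min\{1,\Delta_k\}$, AS5 gives

$$f(x_k)-f(x_k+s_k)\ge2aD_k-L\|d_k\|\ge2aD_k-L\kappa_{usc}\theta_k.$$

By (A4), for late $k$ the right-hand side is at least $aD_k$, and $aD_k\ge\delta\theta_k^{\gamma_s}$. This proves (8) and the first bound in (A3).

Finally, either $\|s_k\|>\bar\Delta\ge D_k$, or the Lipschitz bound gives $L\|s_k\|\ge aD_k$. Take $b=\min\{1,a/L\}$. ∎

**Lemma 2.** (Criticality is approached) *We have $\liminf_{k\to\infty}\chi_k=0$.*

**Proof.** Suppose not. Then Lemma 1 applies, and every late compatible iteration is $f$-type or rejected.

*Step 1: a rejection leaves a large radius.* Let $k$ be a late rejected iteration. Since (8) holds, either (7) or (9) fails. If (7) fails, then $\kappa_h\Delta_k^2>\phi_k$ by (A2). If (9) fails, then $\Delta_k$ exceeds a constant $\Delta_A>0$, chosen as follows.

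- In Version I, take $\Delta_A=\Delta_{\min}$. We have $\theta_{k+1}=\theta_k\le\epsilon_\theta$ and $\Delta_{k+1}\le\Delta_k$, so $\Delta_k\le\Delta_{\min}$ would stop the run by (12).
- In Version II, take $\Delta_A\le\bar\Delta$ such that $\omega(\Delta)\le a\Delta$ on $(0,\Delta_A]$. Then $\Delta_k\le\Delta_A$ would imply (9) by (A3).

Since $\phi_k\le\phi_0$, in every case $D_k\ge c_0\sqrt{\phi_k}$, where

$$c_0=\min\left\{\kappa_h^{-1/2},\ \Delta_A\phi_0^{-1/2},\ \bar\Delta\,\phi_0^{-1/2}\right\}.$$

With $c=\gamma_cbc_0\le\kappa_h^{-1/2}$, the second bound in (A3) yields

$$\Delta_{k+1}=\gamma_c\|s_k\|\ge c\sqrt{\phi_k}. \tag{A5}$$

*Step 2: compatibility persists.* Let $k$ be late and compatible. If the step is rejected, then (A5) holds and $\theta_{k+1}\le\phi_k$. If it is $f$-type, then $\theta_{k+1}\le\kappa_h\Delta_k^2\le\kappa_h\Delta_{k+1}^2$ by (A2). In both cases $\Delta_{k+1}\ge c\sqrt{\theta_{k+1}}$, and therefore

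$$\hat\Delta_{k+1}\ge\kappa_\Delta\min\left\{c\,\theta_{k+1}^{1/2},\ \kappa_\mu c^{1+\mu}\theta_{k+1}^{(1+\mu)/2}\right\}\ge\kappa_{usc}\theta_{k+1}.$$

The last inequality holds for late $k$ because both exponents of $\theta_{k+1}$ are less than $1$ and $\theta_{k+1}\to0$. By AS6(i), iteration $k+1$ is compatible.

*Step 3: contradiction.* By induction from one sufficiently late compatible iteration $k_0$, every iteration $k\ge k_0$ is $f$-type or rejected, so $\phi_k=\phi_{k_0}$. An $f$-type step never reduces the radius, so (A5) gives

$$\Delta_k\ge\Delta_*:=\min\left\{\Delta_{k_0},\ c\sqrt{\phi_{k_0}}\right\}>0\qquad(k\ge k_0).$$

Each rejection multiplies the radius by at most $\gamma_c<1$, so there must be infinitely many $f$-type steps. By (A3), each lowers $f$ by at least $a\min\{\Delta_*,\bar\Delta\}$, while rejections leave $f$ unchanged. This contradicts the boundedness of $f$ on $X$. ∎

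**Theorem 2.** *Apply Version I or II to problem (1) under AS1–AS6, C1 and C2, and suppose that no stopping test is ever met. Then either the restoration phase terminates unsuccessfully, or a subsequence of $\{x_k\}$ converges to a KKT point of (1).*

**Proof.** Suppose that restoration never fails, so that the run is infinite. By Lemma 2 and AS2, there is a subsequence along which $\chi_k\to0$ and $x_k\to x^*$. All limits below are taken along it. The point $x^*$ is feasible by Theorem 1 and continuity. By C1 we have $\sigma_k\to0$, so (2) gives $J_k\to J$.

Suppose that $x^*$ is not a KKT point, and take $u$ as in (A1). Add a small positive multiple of the MFCQ direction $\bar u$, and then scale the sum down. This gives a vector $v$ with

$$Jv=0,\qquad g(x^*)+\nabla g(x^*)^Tv<0,\qquad\|v\|_\circ<1,\qquad\nabla f(x^*)^Tv<0.$$

Since $J$ has full row rank, the projection

$$v_k=v-J_k^T(J_kJ_k^T)^{-1}J_kv$$

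is defined for late $k$, satisfies $J_kv_k=0$, and tends to $v$. The strict inequalities make $v_k$ feasible in (3) for late $k$. Hence

$$\chi_k\ge-\nabla f(x_k)^Tv_k\to-\nabla f(x^*)^Tv>0,$$

which contradicts $\chi_k\to0$. ∎

The floor $\Delta_{\min}$ in the practical rule (4) can prevent C1 from holding. With that rule and positive tolerances, however, there are no infinite runs to consider.

**Corollary 1.** (Finite termination) *Consider Version I with $\epsilon_\chi>0$ and $\epsilon_\Delta\ge\Delta_{\min}$. Suppose that the sampling radius is updated by (4) and is not increased in any other way. Under AS1–AS3, AS5, AS6 and C2, after finitely many iterations either a stopping test is met or restoration fails.*

**Proof.** In an infinite run, Theorem 1 and Lemma 2 give infinitely many $k$ with $\theta_k\le\epsilon_\theta$ and $\chi_k\le\min\{\epsilon_\chi,\xi\Delta_{\min}\}$. At the first of them, (11) can fail only because $\sigma_k>\epsilon_\Delta\ge\Delta_{\min}$. Then $\chi_k<\xi\sigma_k$, and (4) resets the sampling radius to $\Delta_{\min}$, which it never exceeds afterwards. Test (11) is therefore met at the next such $k$, a contradiction. ∎
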